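# THE NUMBER OF FROZEN VARIABLES IN NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a smooth inequality-constrained program with a compact feasible set. Assume the generic condition that all Fritz John points are nondegenerate Karush–Kuhn–Tucker points, and let $k$ be their largest Morse index. After a smooth change of variables and multiplication of the constraints by positive functions, the program is convex in all but at most $2k+1$ variables. This bound does not depend on the number of variables, constraints or local minima. If the frozen variables may range over a manifold, then $2k$ of them suffice, and this is best possible for every $k$. The bound $2k+1$ is best possible for $k\le 1$.

**AMS Subject Classification:** 90 C 26, 90 C 31, 57 R 70

**Key words and phrases:** nonconvex program, partly convex program, change of variables, Morse index, saddle point

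## 1. INTRODUCTION

Zlobec **[20, 21]** gave saddle-point conditions for global optimality in programs that become convex when some of their variables are frozen. Such programs are called convexifiable-by-a-splitting, or partly convex. Their multipliers are functions of the frozen variables alone. The reach of this theory therefore depends on which programs can be split, and on how many variables must be frozen. We study these questions for

$$(P)\qquad \operatorname{Min}\ f^0(z)\quad\text{s.t.}\quad f^i(z)\le 0,\quad i\in\mathcal P=\{1,\dots,m\}.$$

Throughout the paper, $f^0,f^i:R^N\to R$ are smooth ($C^\infty$), and the feasible set $F$ is nonempty and compact. Two programs will serve as test cases.

**1.1. EXAMPLE.** Let $N\ge4$ and $\omega(t)=(t^2-1)^2$. Consider

$$\operatorname{Min}\ \sum_{l=1}^N N^{5\omega(z_l)}\quad\text{s.t.}\quad \sum_{l=1}^N\omega(z_l)\le \frac32. \tag{1.1}$$

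There are $2^N$ local minima. The Hessian of the objective is negative definite at the origin, so all $N$ variables must be frozen in any linear coordinates. In suitable nonlinear coordinates three suffice, and two never do.

**1.2. EXAMPLE.** Let $N\ge 2k\ge2$, with variables $s_1,t_1,\dots,s_k,t_k$ and $v\in R^{N-2k}$. Consider

$$\begin{aligned}\operatorname{Min}\ &t_1+\dots+t_k+|v|^2\\ \text{s.t. }\ &s_l^2+t_l^2\le16,\quad (s_l\pm2)^2+t_l^2\ge1,\quad l=1,\dots,k,\\ &|v|^2\le1.\end{aligned} \tag{1.2}$$

Freezing the first $2k$ variables leaves a convex program. Here no change of variables can reduce that number.

Liu and Floudas **[14]** make a general smooth program partly convex by duplicating its variables, after which $N$ of them are frozen. Full convexity after a change of variables has been studied as an assumption and for special classes, e.g., **[7, 12]**. For one unconstrained function whose critical points are all global minimizers, global quadratic normal forms are proved under further hypotheses in **[3, 10]**. Neither line of work allows nonoptimal stationary points. The Morse theory of programs **[9, 13]** does allow them, and it yields local normal forms and the homotopy types of the lower level sets.

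This paper solves the following problem: Given a generic program $(P)$, find one system of coordinates, valid on the whole feasible set, in which the objective and the rescaled constraints are simultaneously convex in all but a few variables. The number of exceptional variables turns out to be governed, within a factor of about two, by second derivatives at the stationary points. The result is an existence theorem. Its construction uses all stationary points, and it is not an algorithm for solving $(P)$.

The idea that handles of small index force a product structure is familiar from thickenings **[18]** and subcritical Stein manifolds **[4]**. The number $2k+1$ comes from Whitney's general position argument. What has to be added here is control of the objective and of arbitrarily many constraints, and their convexity on whole fibres.

## 2. A SPLITTING THEOREM

For $z\in F$ we denote by $\mathcal P(z)$ the set of active constraints. A point $a\in F$ is a *Fritz John point* if a nontrivial non-negative combination of the gradients $\nabla f^i(a)$, $i\in\{0\}\cup\mathcal P(a)$, vanishes.

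**2.1. DEFINITION.** $(P)$ is a *Morse program* if the following hold at every Fritz John point $a$.

1. The gradients $\nabla f^i(a)$, $i\in\mathcal P(a)$, are linearly independent. Thus $a$ is a Karush–Kuhn–Tucker (KKT) point with unique multipliers $u_i$.
2. $u_i>0$ for $i\in\mathcal P(a)$.
3. The form $H_a=\nabla^2f^0(a)+\sum u_i\nabla^2f^i(a)$ is nonsingular on $T_a=\{d:\nabla f^i(a)\cdot d=0,\ i\in\mathcal P(a)\}$.

The *index* of $a$ is the number of negative eigenvalues of $H_a$ on $T_a$. The *index of $(P)$* is the largest index of its KKT points.

These conditions are generic. For arbitrary smooth data, they hold after almost every linear perturbation of the objective and constant perturbation of the constraints **[9, 16]**.

Manifolds are smooth, without boundary, and not necessarily connected. We write $\succ0$ for positive definiteness.

**2.2. DEFINITION.** Let $Y$ be a manifold of dimension $p$, and let $n=N-p$. The program $(P)$ *splits over $Y$* if there exist

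- smooth functions $g^0,\dots,g^m$ of $(x,\theta)\in R^n\times Y$, convex in $x$ for every $\theta$,
- a diffeomorphism $\Phi$ from an open neighbourhood of $C=\{(x,\theta):g^i(x,\theta)\le0,\ i\in\mathcal P\}$ onto an open neighbourhood of $F$, and
- smooth positive functions $\lambda_i$, $i\in\mathcal P$,

such that, on the domain of $\Phi$,

$$g^0=f^0\circ\Phi,\qquad g^i=\lambda_i\cdot(f^i\circ\Phi),\quad i\in\mathcal P. \tag{2.1}$$

The splitting is *strong* if, for $i=0,\dots,m$, we have $\nabla_x^2g^i\succ0$ everywhere and $g^i(x,\theta)\to\infty$ as $|x|\to\infty$ for each $\theta$.

Note that $\Phi$ maps $C$ onto $F$ and preserves objective values, active sets and KKT points. No variable or constraint is added. For $Y=R^p$ the new program belongs to the class of **[20]**. We can now state the main result.

**2.3. THEOREM.** *Let $(P)$ be a Morse program of index $k$ with a nonempty compact feasible set.*

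*(i) If $N>2k+1$, then $(P)$ splits strongly over $R^{2k+1}$.*

*(ii) If $N>2k$, then $(P)$ splits strongly over some manifold of dimension $2k$.*

*(iii) $(P)$ does not split over any manifold of dimension less than $k$.*

*Proof of (iii).* Take a splitting and a KKT point $a$ of index $k$. The Lagrangian of the new program is stationary at $\Phi^{-1}(a)$ and convex in $x$. Hence its Hessian has at most $p$ negative eigenvalues. On the manifold where the active constraints vanish, this Lagrangian equals $f^0\circ\Phi$, whose Hessian there has $k$ negative eigenvalues. So $k\le p$. ∎

Parts (i) and (ii) are proved together in Sections 3 and 4, where we fix

$$p\in\{2k,2k+1\},\qquad n=N-p\ge1.$$

We first construct a feasible descent flow whose attractor, the *skeleton*, lies in a smooth $p$-dimensional surface. We then make the program convex across that surface in a thin tube. Finally we stretch the tube over all of $F$ without losing convexity.

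## 3. FLATTENING THE SKELETON

Denote by $A$ the set of KKT points and by $F^\circ$ the set where all constraints are strict. Active gradients never vanish, so $F^\circ$ is the interior of $F$. The derivative of a function $f$ along a vector field $X$ is written $Xf$. Let $\mathrm{pr}:R^n\times R^p\to R^p$ be the projection.

**3.1. LEMMA.** *The set $A$ is finite. After a diffeomorphism of $R^N=R^n\times R^p$, every $a\in A$ has a neighbourhood $U_a$, a product of balls, on which the following hold with $a$ taken as the origin.*

*(a) There is a field $X_a(x,\theta)=(-x,L_a\theta)$, with $L_a$ diagonal with entries $\pm1$, such that for $z\in F\setminus\{a\}$*
$$X_af^0(z)<0,\qquad X_af^i(z)\le0,\quad i\in\mathcal P(z).$$
*The dimension of its $(+1)$-eigenspace is the index of $a$, and the nonzero points of this eigenspace lie in $F^\circ$.*

*(b) $H_a\succ0$ on $T_a\cap(R^n\times\{0\})$.*

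*(c) If $p>0$, then $x\cdot\nabla_xf^0\ge0$, and $(x,\theta)\in F^\circ$ implies $(sx,\theta)\in F^\circ$ for $0\le s\le1$.*

*Moreover, if $p>0$, then $\mathrm{pr}$ is injective on $A$.*

*Proof.* Let $a$ have index $j$ and $q$ active constraints. We start from the usual normal form **[13]**. Take the active functions $-f^i$ as local coordinates $b_1,\dots,b_q$, and complete them by coordinates $\zeta$. Then $f^0=f^0(0,\zeta)+\sum\mu_ib_i$ with smooth functions $\mu_i$, whose values at $a$ are the positive multipliers. Replace $b_i$ by $\mu_ib_i$ and apply the Morse lemma to $f^0(0,\zeta)$. This gives coordinates $(b,v,w)$, with $w\in R^j$, in which $F=\{b\ge0\}$ and
$$f^0=f^0(a)+\sum b_i+|v|^2-(1+q/N)|w|^2.$$

Put $y_i=b_i-|w|^2/N$. In the coordinates $(y,v,w)$ we have
$$f^0=f^0(a)+\sum y_i+|v|^2-|w|^2. \tag{3.1}$$
The field $X_a=(-y,-v,w)$ satisfies
$$X_af^0=-\sum b_i-2|v|^2-(2-q/N)|w|^2,\qquad X_ab_i=-b_i+3|w|^2/N.$$
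This proves the inequalities in (a). Nonzero points of the $w$-space have $b>0$. The inequalities exclude other KKT points near $a$. The set of Fritz John points is compact, so $A$ is finite.

If $p=0$, then $j=0$, and we take $x=(y,v)$. Otherwise $j<p<N$. Partition the indices of $y$ into blocks. Let $\pi$ be the linear projection that replaces each $y_i$ by the mean of its block, sets some of the $v_l$ to zero, and keeps $w$. The choices can be made so that $\pi$ has rank $p$. This projection commutes with $X_a$, and $X_a=-\mathrm{id}$ on its kernel. Linear coordinates $x$ on the kernel and suitable $\theta$ on the image give (a).

Since $T_a=\{y=0\}$, the subspace in (b) lies in the $v$-space. This proves (b). The map $(x,\theta)\mapsto(sx,\theta)$ keeps $w$ and $\sum y_i$, multiplies some of the $v_l$ by $s$, and replaces each $b_i$ by a convex combination of $b_1,\dots,b_q$. Together with (3.1), this proves (c).

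If $p>0$, a preliminary linear change makes $\mathrm{pr}$ injective on $A$. After changing the sign of $x_1$ if necessary, each of our charts preserves orientation. Its germ is then realized by a diffeomorphism of $R^N$ that fixes $a$ and is supported in a small ball **[11**, Chapter 8**]**. ∎

A *descent field* is a smooth, compactly supported vector field $X$ on $R^N$ that equals $X_a$ near each $a\in A$ and satisfies
$$Xf^0(z)<0,\qquad Xf^i(z)\le0\quad (i\in\mathcal P(z)),\qquad z\in F\setminus A.$$
Descent fields exist by Gordan's theorem **[15]** and a partition of unity. In the same way there is a compactly supported field $M$ with
$$Mf^i(z)<0,\qquad z\in F,\ i\in\mathcal P(z).$$

Let $\phi_t$ be the flow of $X$. For $\kappa>0$, no forward orbit of $X+\kappa M$ can leave $F$. Letting $\kappa\to0$, we see that $F$ is forward invariant under $\phi_t$. Hence so is its interior $F^\circ$. Since $f^0$ decreases strictly outside the finite set $A$, every orbit in $F$ converges to a point of $A$.

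Let $W(a)$ be the set of points whose orbits tend to $a$ as $t\to-\infty$. It consists of $a$ and the orbits through a small sphere $S$ about $a$ in the $(+1)$-eigenspace of $X_a$. Thus it is an immersed manifold of dimension at most $k$, and $W(a)\setminus\{a\}\subset F^\circ\setminus A$. Number the points $a_1,\dots,a_\ell$ of $A$ in nondecreasing order of $f^0$, and put
$$K_r=W(a_1)\cup\dots\cup W(a_r),\qquad K_0=\varnothing.$$
The skeleton is $K=K_\ell$.

**3.2. LEMMA.** *For every descent field, each $K_r$ is compact and asymptotically stable in $R^N$.*

*Proof.* We use induction on $r$. If $a_r$ has index zero, it is a sink and the step is clear. Otherwise every orbit through its sphere $S$ converges to a KKT point of smaller value. So $S$ lies in the open basin of $K_{r-1}$ and is attracted to $K_{r-1}$ uniformly. This gives compactness of $K_r$.

Let $U$ be an open neighbourhood of $K_r$. The forward orbit of a point of $K_r\setminus\{a_r\}$ stays in $U$ and tends to $K_{r-1}$. By continuity and the stability of $K_{r-1}$, the same holds for all nearby points. Near $a_r$ the flow is linear. An orbit starting close to $a_r$ either converges to $a_r$ while staying close, or follows the disc bounded by $S$ until it arrives close to $S$. In both cases it stays in $U$ and tends to $K_r$. ∎

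Call a compact set $\Gamma\supset A$ *flat* if it has the following two properties.

- Near each of its points, $\Gamma$ lies in the graph $x=\xi(\theta)$ of a smooth map, with $\xi$ constant if the point belongs to $A$.
- If $p=2k+1$, then $\mathrm{pr}$ is injective on $\Gamma$.

Given a flat set, glue the maps $x-\xi(\theta)$ by a partition of unity in $R^N$, using only the constant graph near each $a$. The resulting map $\Xi$ satisfies $\Xi=0$ and $\partial_x\Xi=I$ on $\Gamma$. Its zero set near $\Gamma$ is therefore a $p$-dimensional submanifold $Y\supset\Gamma$ on which $\mathrm{pr}$ is a local diffeomorphism. We call $Y$ a *sheet* for $\Gamma$.

A local diffeomorphism that is injective on a compact set is injective near that set. So, if $p=2k+1$, we may assume that $\mathrm{pr}$ identifies $Y$ with an open subset of $R^p$. For the same reason,
$$(x,\eta)\mapsto\eta+(x,0),\qquad x\in R^n,\ \eta\in Y,$$
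defines *tube coordinates* near $\Gamma$. After shrinking the sets $U_a$, these agree on $U_a$ with the coordinates of Lemma 3.1.

**3.3. LEMMA.** *Suppose that $K_r\cup A$ is flat, with sheet $Y$. Then there is a descent field with the same $K_r$ which, in tube coordinates near $K_r$, has the form*
$$X(x,\eta)=(-x,V(\eta)). \tag{3.2}$$
*Moreover, near $K_r$ in $Y$ there is a smooth function $\rho\ge0$ that vanishes exactly on $K_r$ and satisfies $V\rho<0$ elsewhere.*

*Proof.* Let $V(\eta)$ be the $Y$-component of $X(0,\eta)$, and put $X'=(-x,V(\eta))$. Then $X'=X$ near $A$. Also $X'=X$ on $K_r$, because $K_r$ is a union of orbits lying in $Y$.

Outside small neighbourhoods of $A$, the set $K_r$ is a compact subset of $F^\circ$ on which $X'f^0<0$. Hence $\alpha X'+(1-\alpha)X$ is a descent field if the cutoff $\alpha$ equals one near $K_r$ and is supported close enough to $K_r$. This field agrees with $X$ on $K_r$ and near $A$, so it has the same $K_r$.

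By Lemma 3.2 and (3.2), the set $K_r$ is asymptotically stable for $V$. The converse Lyapunov theorem **[6, 19]** says that a compact, invariant, asymptotically stable set of a smooth field has a smooth Lyapunov function with exactly the properties required of $\rho$. ∎

**3.4. PROPOSITION.** *There is a descent field whose skeleton is flat.*

*Proof.* The set $K_0\cup A$ is flat. Suppose that $\Gamma=K_r\cup A$ is flat, and let $a=a_{r+1}$ have index $j$. If $j=0$, then $K_{r+1}\cup A=\Gamma$. So assume $1\le j\le k$, and take $X,Y,V,\rho$ from Lemma 3.3.

Choose the sphere $S$ at $a$, of dimension $j-1$, so small that the disc it bounds lies in $Y$. Call a smooth map $\gamma:S\times R\to F^\circ$ *admissible* if
$$\partial_t(f^0\circ\gamma)<0,\qquad \gamma(\sigma,t)=\phi_t(\sigma)\ \text{ for }t\le0.$$
Admissibility survives $C^1$-small changes supported in a fixed compact subset of $S\times[0,\infty)$. We start with $\gamma(\sigma,t)=\phi_t(\sigma)$ and modify it in three steps.

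Fix a small $\delta>0$ and put $Q=\{|x|<\delta,\ \rho(\eta)<\delta\}$. We may assume that $\{\rho\le\delta\}$ is compact, that (3.2) holds near the closure of $Q$, and that $Q$ misses both $A\setminus K_r$ and the disc bounded by $S$. Away from $A$, the set $K_r$ is compact in $F^\circ$ and $Xf^0<0$ on it. So we may also assume that every fibre $\{|x|<\delta\}\times\{\eta\}$ of $Q$

- lies in some $U_{a'}$, $a'\in A$ (a fibre of the *first kind*), or
- lies in $F^\circ$ and satisfies $Xf^0+2\delta|\nabla_xf^0|<0$ (the *second kind*).

*Step 1: Separating the orbits.* Choose $T\ge1$ such that $\gamma(\sigma,T)=(x(\sigma),\eta(\sigma))\in Q$ for all $\sigma$. Since $(j-1)+k<p$, an arbitrarily small change of the map $\eta$ makes it miss $K_r$.

The orbits of $V$ identify $\{0<\rho\le\delta\}$ with $\{\rho=\delta\}\times[0,\infty)$. The first factor has dimension $p-1\ge2(j-1)+1$. By Whitney's theorem **[11]**, a further small change makes the projection of $\eta$ to this factor an embedding.

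Interpolate these changes on $[T-1,T]$ and continue along the flow. We obtain an admissible map with
$$\gamma(\sigma,T+s)=\big(e^{-s}x(\sigma),\,\phi_s\eta(\sigma)\big),\qquad s\ge0,$$
where $(\sigma,s)\mapsto\phi_s\eta(\sigma)$ is an injective immersion into $Y\setminus\Gamma$.

*Step 2: Landing on the sheet.* Take a smooth $\chi$ with $-2\le\chi'\le0$, equal to one near $(-\infty,0]$ and to zero near $[1,\infty)$. Redefine
$$\gamma(\sigma,T+s)=\big(\chi(s)e^{-s}x(\sigma),\,\phi_s\eta(\sigma)\big),\qquad s\ge0.$$
Then
$$\partial_t\gamma=X(\gamma)+\big(\chi'(s)e^{-s}x(\sigma),\,0\big). \tag{3.3}$$
We claim that $\gamma$ is still admissible. On fibres of the second kind this follows at once from (3.3). On a fibre of the first kind, $\gamma\in F^\circ$ by Lemma 3.1(c). Also $\gamma\notin A$, so $Xf^0(\gamma)<0$. The last term of (3.3) vanishes where $\chi=0$. Elsewhere it contributes $(\chi'/\chi)\,x\cdot\nabla_xf^0\le0$ to $\partial_t(f^0\circ\gamma)$, again by Lemma 3.1(c). This proves the claim.

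*Step 3: General position.* Let $J=(0,T+1)$. On the two ends $S\times(R\setminus J)$, the map $\gamma$ is an injective immersion into $Y\setminus\Gamma$, and $\partial_t\gamma=X(\gamma)$.

Take a smooth $\alpha(t)$ that is positive on $J$ and zero elsewhere. Add to $\gamma$ the term $\alpha(t)\Delta(\sigma,t)$, where $\Delta:R^j\times R\to R^N$ is affine. By varying $\Delta$ we can prescribe the 1-jet of this term at any point of $S\times J$, or its values at any two distinct points. Parametric transversality **[11**, Chapter 3**]** gives the following on $S\times J$, for almost every $\Delta$.

- The map $\mathrm{pr}\circ\gamma$ is an immersion, because $p\ge2j$.
- The map $\gamma$ is injective and misses $\Gamma$ and the images of the two ends. Indeed, these sets are countable unions of manifolds of dimension at most $k$, and $N>2k$.
- If $p=2k+1$, then likewise $\mathrm{pr}\circ\gamma$ is injective and misses the projections of those sets.

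Choose such a $\Delta$ small enough to preserve admissibility.

As $t\to-\infty$ and $t\to+\infty$, the map $\gamma$ tends uniformly to $a$ and to $K_r$, respectively. Hence $\Sigma=\gamma(S\times R)$ is a closed submanifold of $R^N\setminus\Gamma$, and $\Gamma\cup\Sigma$ is compact. Near a point of $\Gamma$ this union lies in $Y$. Near a point of $\Sigma$ it is a submanifold on which $\mathrm{pr}$ is an immersion, so it lies in a graph. If $p=2k+1$, then $\mathrm{pr}$ is injective on it. Thus $\Gamma\cup\Sigma$ is flat.

It remains to realize $\Sigma$ by a descent field. The field $\partial_t\gamma-X(\gamma)$ along $\Sigma$ vanishes outside the compact set $\gamma(S\times\overline J)\subset F^\circ\setminus\Gamma$. Extend it to a field $Z$ near $\Sigma$. Then $(X+Z)f^0<0$ near that compact set. Multiply $Z$ by a cutoff that equals one on the compact set and is supported close to it, and add the product to $X$.

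The result is a descent field. It is unchanged near $\Gamma$ and equals $\partial_t\gamma$ along $\Sigma$. For this field $K_{r+1}\cup A=\Gamma\cup\Sigma$, which completes the induction. ∎

## 4. CONVEXIFICATION

We first obtain convexity near the skeleton. From now on $\theta$ denotes a point of the sheet.

**4.1. LEMMA.** *After the constraints are multiplied by positive functions, there exist a descent field $X$, a $p$-dimensional manifold $Y$, a diffeomorphic identification of $\mathcal T=\{|x|<\varepsilon\}\times Y$ with a neighbourhood of the skeleton, a smooth function $h\ge0$ on $\mathcal T$, and $\delta>0$ such that:*

*(a) $\{h\le2\delta\}$ is compact, $h=0$ on $A$, and $Xh<0$ where $h>0$;*

*(b) $\nabla_x^2h\succ0$ and $\nabla_x^2f^0\succ0$ on $\mathcal T$;*

*(c) for each $i\in\mathcal P$ and each fibre of $\mathcal T$, either $f^i<0$ on the whole fibre or $\nabla_x^2f^i\succ0$ on the whole fibre.*

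*If $p=2k+1$, then $Y$ can be taken to be an open subset of $R^p$.*

*Proof.* Apply Proposition 3.4, and then Lemma 3.3 with $r=\ell$. In tube coordinates put $h=\rho(\theta)+|x|^2$. This function vanishes exactly on $K$, and $Xh<0$ elsewhere near $K$.

Replace each constraint by $(e^{\Lambda f^i}-1)/\Lambda$, which is a smooth positive multiple of $f^i$. Descent fields and multipliers are unchanged, while $H_a$ acquires the term $\Lambda\sum u_i\nabla f^i(\nabla f^i)^{\mathrm T}$. By Lemma 3.1(b) and Debreu's lemma **[5]**, for large $\Lambda$ every $H_a$ is positive definite on $R^n\times\{0\}$.

We claim that for every $z\in K$ there is a homogeneous quadratic map $Z:R^n\to R^N$ such that the forms
$$\nabla_x^2f^i(z)[x,x]+2\nabla f^i(z)\cdot Z(x),\qquad i\in\{0\}\cup\mathcal P(z), \tag{4.1}$$
are positive definite. If $z\notin A$, then $\mathcal P(z)=\varnothing$, and a large multiple of $|x|^2\nabla f^0(z)$ will do. If $z=a\in A$, linear independence allows us to make (4.1) equal to $\kappa|x|^2$ for every $i\in\mathcal P(a)$. The form with $i=0$ is then $H_a[x,x]-\kappa|x|^2\sum u_i$. It is positive definite for small $\kappa>0$.

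These conditions are open and convex in $Z$. A partition of unity on $Y$, with a single term near each $a$, therefore gives a smooth family $Z_\theta$ satisfying them at every $\theta\in K$. Use
$$\Psi(x,\theta)=\theta+(x,0)+Z_\theta(x)$$
as a new parametrization near $K$. It agrees to first order with the tube coordinates at $x=0$, so it is a diffeomorphism near $\{0\}\times K$. At these points the $x$-Hessian of $f^i\circ\Psi$ is (4.1). That of $h\circ\Psi$ is $2I$, since $\nabla h=0$ on $K$.

Shrink $Y$ and $\varepsilon$, keeping $\mathcal T$ relatively compact in the region just constructed. Then (b) holds by continuity. So does (c), since away from $A$ the skeleton is a compact subset of $F^\circ$. Finally, $h$ has a positive lower bound on the boundary of $\mathcal T$, which gives (a) for small $\delta$. ∎

The next lemma carries convexity from the tube to the whole feasible set. Each point is moved up its orbit for a time that is a steeply convex function of $h$.

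**4.2. LEMMA.** *There is a diffeomorphism $\Phi$ from an open set $\Omega\subset\mathcal T$ onto a neighbourhood of $F$ such that $C=\Phi^{-1}(F)$ has convex slices $C(\theta)=\{x:(x,\theta)\in C\}$ and*
$$\nabla_x^2(f^i\circ\Phi)(z)\succ0,\qquad z\in C,\quad i\in\{0\}\cup\mathcal P(\Phi(z)). \tag{4.2}$$

*Proof.* Put $B=\{h<\delta\}$. Replace $X$ by $X+\kappa M$ with a small $\kappa>0$. Then $F$ is still forward invariant, $Xh<0$ on $\{\delta\le h\le2\delta\}$, and
$$Xf^i(z)<0,\qquad z\in F\setminus B,\quad i\in\{0\}\cup\mathcal P(z). \tag{4.3}$$

Let $\psi_t$ be the flow of $-X$. If $z\notin B$, then $\psi_tz\notin B$ for $t\ge0$. If also $\psi_Tz\in F$, then the whole arc from $z$ to $\psi_Tz$ lies in $F\setminus B$. On this compact set $f^0$ is bounded and grows along $\psi_t$ at a rate bounded away from zero. We can therefore fix $T>0$ such that
$$\psi_Tz\notin F\quad\text{for every } z\notin B. \tag{4.4}$$

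For $i=0,\dots,m$, consider $G(z,t)=f^i(\psi_tz)$ on the compact set
$$E_i=\{(z,t):\delta\le h(z)\le2\delta,\ 0\le t\le T,\ \psi_tz\in F,\ i\in\{0\}\cup\mathcal P(\psi_tz)\}.$$
By (4.3) and Lemma 4.1, there are constants $c,D,t_0>0$ such that on every $E_i$:

- $G_t\ge c$ and $\nabla^2_xh\succeq cI$;
- the norms of $G_{xx}$, $G_{xt}$ and $G_{tt}$ are at most $D$;
- $G_{xx}\succ0$ if $t\le t_0$.

Choose $\Lambda$ with $c\Lambda\ge\max\{D,2D^2/c^2\}$ and $c^2\Lambda t_0>2D$.

Let $\nu(r)=e^{-1/(r-\delta)}$ for $r>\delta$, and $\nu(r)=0$ otherwise. Choose $\delta'\in(\delta,2\delta)$ so close to $\delta$ that $\nu'\ge\Lambda\nu$ and $\nu''\ge\Lambda\nu'$ on $[0,\delta']$. Define $\tau_1$ by $\tau_1\nu(\delta')=1-e^{-\Lambda T}$, and put
$$\beta_\tau=-\Lambda^{-1}\log(1-\tau\nu),\qquad 0\le\tau\le\tau_1.$$
Differentiation, and the inequality $s/(1-s)\ge-\log(1-s)$, show that on $[0,\delta']$ each $\beta=\beta_\tau$ satisfies
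$$0\le\beta\le T,\qquad \beta'\ge\Lambda\beta,\qquad \beta''\ge\Lambda(\beta'^2+\beta'). \tag{4.5}$$
On $\{h\le\delta'\}$ define
$$\Phi_\tau(z)=\psi_{\beta_\tau(h(z))}(z),\qquad C_\tau=\Phi_\tau^{-1}(F).$$

*(Hessians:)* We show that (4.2) holds for every pair $\Phi_\tau,C_\tau$. On $B$ the map $\Phi_\tau$ is the identity, and Lemma 4.1 applies. At any other point in question, $(z,\beta(h(z)))\in E_i$. Take a unit vector $v\in R^n$ and put $s=v\cdot\nabla_xh$. The second derivative of $f^i\circ\Phi_\tau$ in the direction $v$ is
$$G_{xx}[v,v]+2\beta's\,G_{xt}\cdot v+G_{tt}\beta'^2s^2+G_t\big(\beta''s^2+\beta'\,\nabla_x^2h[v,v]\big).$$
Since $2D|s|\le c^2/2+2D^2s^2/c^2$, this is at least
$$G_{xx}[v,v]+\frac{c^2}{2}\beta'+\Big(c\beta''-D\beta'^2-\frac{2D^2}{c^2}\beta'\Big)s^2.$$
The last term is non-negative by (4.5). If $\beta\le t_0$, the first term is positive and the second is non-negative. If $\beta\ge t_0$, their sum is at least $-D+c^2\Lambda t_0/2>0$.

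*(Bijectivity:)* Take $\Phi=\Phi_{\tau_1}$ and $\Omega=\{h<\delta'\}$. Orbits of $\psi_t$ cross the levels of $h$ in $[\delta,\delta']$ transversally, and only outwards. Thus $(z_0,s)\mapsto\psi_sz_0$ is a diffeomorphism from $\partial B\times R$ onto an open set. In these coordinates $\Omega\setminus B$ has the form $0\le s<s_1(z_0)$, and
$$\Phi(z_0,s)=\big(z_0,\ s+\beta_{\tau_1}(h(\psi_sz_0))\big).$$
The second component has $s$-derivative at least one and runs from $0$ to $s_1(z_0)+T$. Hence $\Phi$ is an injective local diffeomorphism. By (4.4), every point of $F\setminus B$ equals $\psi_sz_0$ with $z_0\in\partial B$ and $0\le s\le T$. So $F\subset\Phi(\Omega)$.

*(Convexity of the slices:)* Let $I$ be the segment joining two distinct points of $C=C_{\tau_1}$ that have the same $\theta$. It lies in $\Omega$, because $h$ is convex in $x$. Its endpoints belong to every $C_\tau$, because $\beta_\tau\le\beta_{\tau_1}$ and $F$ is forward invariant under $X$.

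The set of $\tau\in[0,\tau_1]$ with $I\subset C_\tau$ is closed. It contains $0$ by Lemma 4.1(c). Suppose that a point $\tau$ of this set is a limit of points $\tau'$ outside it. Along a subsequence, for one fixed $i\in\mathcal P$, the function $f^i\circ\Phi_{\tau'}$ has a positive maximum in the interior of $I$. Its second derivative along $I$ is nonpositive there. In the limit we obtain a point of $I\subset C_\tau$ at which $f^i\circ\Phi_\tau$ vanishes and has a nonpositive second derivative along $I$. This contradicts the Hessian estimate.

The set is therefore open as well, and so it contains $\tau_1$. ∎

*Proof of Theorem 2.3(i) and (ii).* Start with $g^i=f^i\circ\Phi$ on $\Omega$. We must make the constraints convex where they are inactive, and then extend all functions.

By (4.2) and compactness, there is $\epsilon>0$ such that $\nabla_x^2g^i\succ0$ on $C\cap\{g^i\ge-3\epsilon\}$ for $i\in\mathcal P$. Take a smooth convex $\zeta$ that is constant on $(-\infty,-3\epsilon]$ and equals the identity on $[-2\epsilon,\infty)$. Take a cutoff $\chi$ equal to one on $(-\infty,-2\epsilon]$ and to zero on $[-\epsilon,\infty)$. For $i\in\mathcal P$, replace $g^i$ by
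$$\zeta(g^i)+\kappa\,\chi(g^i)|x|^2.$$

On the compact set $C\cap\{g^i\ge-2\epsilon\}$, its $x$-Hessian is positive definite for small $\kappa>0$. On the rest of $C$, the Hessian is at least $2\kappa I$. The new function equals $g^i$ where $g^i\ge-\epsilon$, and for small $\kappa$ it is negative elsewhere in $\Omega$. So it is a smooth positive multiple of $g^i$. Now (2.1) holds, and all $x$-Hessians are positive definite on $C$.

If $p=2k+1$, enlarge $Y$ to $R^p$. Take a cutoff $\alpha$ with compact support in $\Omega$ and equal to one near $C$. The functions
$$\bar g^i=\alpha g^i+1-\alpha,\qquad i=0,\dots,m,$$
are defined on $R^n\times Y$, and their feasible set is still $C$. Let $O$ be an open neighbourhood of $C$ on which $\alpha=1$ and all $x$-Hessians are positive definite.

We construct a smooth $d\ge0$ on $R^n\times Y$ that is convex and coercive in $x$, vanishes near $C$, and has $\nabla_x^2d\succ0$ outside $O$. A partition of unity in $\theta$ preserves these properties, so it suffices to work near one $\theta_0$. If $C(\theta_0)=\varnothing$, take $d=|x|^2$. Otherwise let $B_0$ be a small compact convex neighbourhood of $C(\theta_0)$. For $\theta$ near $\theta_0$ we have $C(\theta)\subset\operatorname{int}B_0$ and $B_0\times\{\theta\}\subset O$. Using a device from convex extension theory (cf. **[1]**), take
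$$d(x)=\int_{|v|=1}\mu\Big(v\cdot x-\max_{y\in B_0}v\cdot y\Big)\,dv,$$
where $\mu$ is smooth, $\mu=0$ on $(-\infty,0]$, and $\mu''>0$ on $(0,\infty)$. This convex function vanishes exactly on $B_0$, so it is coercive. For $x\notin B_0$, the argument of $\mu$ is positive on a nonempty open set of directions $v$. Hence the Hessian $\int\mu''\,vv^{\mathrm T}dv$ is positive definite there.

The set $\operatorname{supp}\alpha\setminus O$ is compact. For large $\Lambda$, the functions $\bar g^i+\Lambda d$ therefore have positive definite $x$-Hessians everywhere. They are coercive in $x$, their feasible set is $C$, and they satisfy (2.1) near $C$. This is a strong splitting. ∎

## 5. IMPORTANCE OF THE DIMENSION AND THE ASSUMPTIONS

We return to the examples of Section 1.

**5.1. THEOREM.** *(i) For all $k\ge1$ and $N\ge2k$, the program (1.2) is a Morse program of index $k$ that does not split over any manifold of dimension less than $2k$.*

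*(ii) For all $N\ge4$, the program (1.1) is a Morse program of index one that splits over $R^3$, but not over $R^p$ for $p\le2$.*

*Proof.* (i) The three circles in each $(s_l,t_l)$-plane are disjoint, so the active gradients are always independent. At a KKT point, $v=0$ and each pair $(s_l,t_l)$ is $(0,-4)$ or $(\pm2,1)$. The corresponding multipliers are $1/8$ and $1/2$, and the pair contributes $0$ and $1$ to the index, respectively. Thus (1.2) is a Morse program of index $k$.

Suppose that it splits over a manifold $Y$ of dimension $p$. Then $F^\circ$ is diffeomorphic to $\{g^i<0,\ i\in\mathcal P\}$, an open set with convex slices. Let $Y'$ be the projection of this set to $Y$. A partition of unity gives a continuous section over $Y'$, and the set retracts onto this section along segments. Hence $Y'$ is homotopy equivalent to $F^\circ$, and so to a product of $k$ figure eights.

The universal cover of $Y'$ is therefore a contractible $p$-dimensional manifold. The product of $k$ free groups of rank two acts on it properly discontinuously. Bestvina, Kapovich and Kleiner **[2**, Theorem 1 and Corollary 17**]** proved that this group has no such action on a contractible manifold of dimension less than $2k$. So $p\ge2k$.

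(ii) The Fritz John equations force $\omega'(z_l)=0$ for every $l$. Thus $z\in\{-1,0,1\}^N$, and feasibility allows at most one zero coordinate. The constraint is inactive at these points. Since $\omega''(\pm1)>0>\omega''(0)$, we have a Morse program of index one. It splits over $R^3$ by Theorem 2.3.

All edges of the cube $[-1,1]^N$ lie in $F$. Take any splitting. We claim that if points of two edges $e,e'$ have the same frozen variables, then $e$ and $e'$ share a vertex.

The segment in the common slice gives a feasible path from $e$ to $e'$ along which $f^0$ is convex. Call a feasible point *high* if $f^0>N^5$. Since $N\cdot N^{15/4}<N^5$, a high point has a coordinate with $\omega(z_l)>3/4$. By feasibility it has only one. Along an arc of high points the position $l$ is constant, and no other coordinate can vanish. At a high point of an edge, $l$ is the direction of that edge. A feasible point that is not high has no zero coordinate.

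If the whole path is high, it follows that $e=e'$. Otherwise, by convexity, the points that are not high form one subarc. The vector of signs is constant on this subarc. Before the subarc, only the coordinate in the direction of $e$ can change sign, so this vector is a vertex of $e$. Likewise it is a vertex of $e'$. The claim is proved.

If $p\le2$, the frozen variables thus map the graph of the cube continuously into the plane, with disjoint edges having disjoint images. A generic polygonal approximation is a drawing in which no two disjoint edges cross. By the Hanani–Tutte theorem **[17]**, a graph with such a drawing is planar. But the graph of the cube is bipartite with $N2^{N-1}>2\cdot2^N-4$ edges, so it is not planar. ∎

REMARK. A program of index zero with a disconnected feasible set does not split over $R^0$. So $2k+1$ is the exact worst case over Euclidean spaces for $k=0$ and $k=1$. For $k\ge2$ that worst case is $2k$ or $2k+1$, and we have not determined which.

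**5.2. EXAMPLE.** A function with a strict local maximum is not convex along any regularly parametrized curve through that point. This shows that two features of Theorem 2.3 are needed.

First, the factors $\lambda_i$ cannot be omitted. The program
$$\operatorname{Min}\ |z|^2\quad\text{s.t.}\quad(|z|^2-1)^2\le4$$
is a Morse program of index zero. Its constraint has a strict local maximum at the feasible point $0$, so no splitting with $n\ge1$ has $\lambda_1\equiv1$.

Second, nondegeneracy cannot be omitted. In the program
$$\operatorname{Min}\ |z|^6-|z|^4\quad\text{s.t.}\quad|z|^2\le1,$$
the Hessian of the Lagrangian is positive semidefinite at every KKT point. Yet the objective has a strict local maximum at $0$, so there is no splitting with $n\ge1$.

## 6. CONNECTIONS WITH SADDLE-POINT OPTIMALITY

The saddle-point theorem of **[20]** assumes a splitting and lower semicontinuity of the feasible set mapping. For Morse programs both can now be arranged. Moreover, the ordinary Lagrangian
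$$\mathcal L(x,\theta;u)=g^0(x,\theta)+\sum_{i\in\mathcal P}u_ig^i(x,\theta)$$
can be used on the whole space.

**6.1. COROLLARY.** *Let $(P)$ be a Morse program of index $k$ with a nonempty compact feasible set and $N>2k+1$. Take a strong splitting over $R^{2k+1}$.*

*(a) The mapping $\theta\mapsto C(\theta)$ is lower semicontinuous at every point of $\mathcal F=\{\theta:C(\theta)\ne\varnothing\}$, relative to $\mathcal F$.*

*(b) A feasible point $\Phi(x^*,\theta^*)$ is globally optimal for $(P)$ exactly when there is a function $\tilde u:R^{2k+1}\to R^m_+$ such that*
$$\mathcal L(x^*,\theta^*;u)\le\mathcal L(x^*,\theta^*;\tilde u(\theta^*))\le\mathcal L(x,\theta;\tilde u(\theta)) \tag{6.1}$$
*for all $(x,\theta)\in R^N$ and all $u\in R^m_+$.*

*Proof.* (a) If $C(\theta)$ is a single point, the claim follows from compactness of $C$. Otherwise strict convexity makes the midpoint of two of its points strictly feasible. Strictly feasible points are then dense in $C(\theta)$, and each remains feasible for nearby $\theta$.

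(b) We separate slice by slice, as in **[20]**.

(Necessity:) Let $g^*$ be the optimal value, and fix $\theta$. If $C(\theta)$ contains a global minimizer, that point is a KKT point. By convexity its multiplier vector $\tilde u(\theta)$ satisfies
$$\mathcal L(x,\theta;\tilde u(\theta))\ge g^*\quad\text{for all }x. \tag{6.2}$$

Otherwise, by coercivity, $\max\{g^0-g^*,g^1,\dots,g^m\}\ge\epsilon$ on $R^n\times\{\theta\}$ for some $\epsilon>0$. The convex theorem of the alternative **[8]** gives non-negative weights with
$$u_0(g^0-g^*)+\sum u_ig^i\ge\epsilon.$$
Since $g^0(\cdot,\theta)$ is bounded below, we can increase $u_0$ slightly and keep the left side non-negative. Division by $u_0$ again gives (6.2).

At $(x^*,\theta^*)$, feasibility and (6.2) imply $\sum\tilde u_i(\theta^*)g^i(x^*,\theta^*)=0$. Both inequalities in (6.1) follow.

(Sufficiency:) Put $u=0$ in (6.1) and take $(x,\theta)\in C$. Then $g^0(x^*,\theta^*)\le g^0(x,\theta)$. ∎

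Ordinary convex programming is the case in which nothing is frozen.

**6.2. COROLLARY.** *A Morse program with a nonempty compact feasible set splits over a point exactly when it has only one KKT point.*

*Proof.* The KKT points of a convex program are its minimizers. They form a convex set, so finiteness leaves only one. Conversely, a unique KKT point is the global minimizer, so $k=0$. Every descent orbit in $F$ converges to it, so $F$ is connected. In Theorem 2.3(ii), the set $C$ then lies over one point of the discrete manifold $Y$. ∎
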